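# Approximating a Class of Multiplicative and Convex Quadratically Constrained Programs with a Strongly Polynomial Number of Arithmetic Operations and Root Extractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize over a polyhedron the largest of any number of products. Each product consists of a quadratic function, nonnegative on the whole space, and of nonpositive rational powers of positive affine functions. Suppose that the exponents in each product add up to more than $-2$. Then the infimum can be computed with relative error $\varepsilon$ in a number of operations that is polynomial in the dimensions, in the length of the exponents and in $\log(1/\varepsilon)$, and is independent of the real coefficients. The operations are real arithmetic, comparisons and root extractions. The same bound holds for solving any number of convex quadratic inequalities, if their quadratic terms are relaxed by the factor $1-\varepsilon$. When a feasible point is given, it also holds for approximating convex quadratically constrained programs and maxima of products of concave quadratic functions. The proof is a reduction to linear programming, for which strongly polynomial algorithms have recently been found.

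**Key Words.** Multiplicative programming, generalized fractional programming, quadratic constraints, strongly polynomial algorithms, polyhedral approximation.

**AMS Math. Subj. Class.** 90C25, 90C32, 90C60.

**JEL Class. Syst.** C61, C63.

## 1. Introduction

The subject of this paper is the multiplicative program

$$(1)\qquad \begin{cases}\inf\ f(x)=\displaystyle\max_{1\le i\le k}\ h_i(x)\prod_{j=1}^r\left(d_j^Tx+d_{j0}\right)^{p_{ij}}\\[2mm] x\in X=\{x\in\mathbb R^n: Ax\ge b\}\end{cases}$$

where $X\ne\emptyset$, every $h_i$ is a quadratic function nonnegative on $\mathbb R^n$, the affine factors are positive on $X$, and the exponents are rational with

$$p_{ij}\le 0,\qquad \sum_j p_{ij}>-2\quad\text{for every } i.$$

All other data are arbitrary real numbers, and $k$ and $r$ are part of the input.

Cambini and Sodini [5] study the case $k=r=1$, with any strictly convex quadratic factor and any real exponent $p$. They show that $p>-2$ ensures the existence of a minimum point. They also solve the problem exactly by a parametric method, proving that it is finite but giving no polynomial bound. We ask whether there is a polynomial bound that does not involve the coefficients, even with many quadratic and affine factors. We obtain one for approximate solutions. The threshold $-2$ plays a new role here: it makes a certain map a contraction.

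An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the extraction of a root whose order has polynomially many binary digits. Let $0<\varepsilon<1$. In this paper an algorithm is called *strongly polynomial* if its number of operations is bounded by a polynomial in the dimensions, in the binary length of the exponents and in $\log(1/\varepsilon)$. No claim is made about the binary length of the numbers computed.

**Theorem 1.1** Let $f^*$ be the infimum of Problem (1). Under the assumptions above, a strongly polynomial algorithm decides whether $f^*=0$. If $f^*>0$, it returns $x\in X$ with $f(x)\le(1+\varepsilon)f^*$. If $f^*=0$, it returns $x\in X$ with $f(x)\le\tau$, for any prescribed $\tau>0$.

The same algorithm handles nonlinear constraints.

**Theorem 1.2** Let $g_i(x)=c_i+a_i^Tx-x^TQ_ix$, $i=1,\dots,k$, where each $Q_i$ is positive semidefinite and possibly zero. Let $S=\{x: g_i(x)\ge0\ \forall i\}$. Each of the following tasks has a strongly polynomial algorithm:

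i) either establish that $S=\emptyset$, or find $x$ with $(1-\varepsilon)x^TQ_ix\le c_i+a_i^Tx$ for all $i$;

ii) given $x^0\in S$ and a convex quadratic $h$ with finite infimum $h^*$ on $S$, find $x\in S$ with $h(x)-h^*\le\varepsilon\,(h(x^0)-h^*)$;

iii) given $x^0\in S$ and rational exponents $\omega_i\ge0$ such that $G=\prod_i g_i^{\omega_i}$ is bounded on $S$, find $x\in S$ with $G(x)\ge(1-\varepsilon)\sup_S G$.

No interior point, bounding ball or condition number is required. When all $Q_i$ vanish, task i) is exact linear feasibility, the subject of Smale's ninth problem. Task iii) extends to many factors the problem of [5] with rational $p>0$, restricted to the region where the objective is nonpositive.

Strongly polynomial algorithms are known for several problems with *linear* constraints. Tardos [14] treated linear programs with small integer matrices. Végh [16] treated separable convex quadratic flows, and Cui, Li and Miao [7] extended Tardos's theorem to separable convex quadratic objectives. General linear programming was settled in 2026: see [18], which attributes the first algorithm to OpenAI. Approximation bounds independent of the data are also known for special nonlinear problems such as matrix scaling [9].

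For general convex quadratic constraints, interior point bounds [10] contain the logarithm of a geometric parameter of the instance. To our knowledge, no polynomial bound free of such a parameter was known. It does not follow directly from the polyhedral approximation of the second-order cone [3], because no polyhedron lies between $\{z^2\le s\}$ and $\{z^2\le 2s\}$. The order of magnitude of every right-hand side has to be found first.

In Section 2 these orders of magnitude are identified with the fixed point of a contraction. Section 3 provides the two tools used to locate it. The first is a polyhedral approximation of monomials whose size is independent of the range covered. The second bounds the number of scales that algebraic expressions in the data can occupy. Section 4 contains the algorithm and three examples. They show that no fixed finite set of root orders suffices for Theorem 1.2 ii), and that approximation is NP-hard for exponents outside $[-2,0]$. When the exponents add up to exactly $-2$, we obtain only a weaker result.

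## 2. Structural Properties

Linear programs will be solved by means of the following result, used only as a black box.

**Theorem 2.1** [18] There is a deterministic algorithm that solves every linear program with real coefficients, or recognizes it as infeasible or unbounded, with a number of arithmetic operations and comparisons polynomial in the numbers of variables and constraints.

For vectors $y,P\ge0$ write $y^P=\prod_jy_j^{P_j}$, with $0^0=1$, and $|P|=\sum_jP_j$. Inequalities and quotients of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

Both theorems of the introduction will be derived from the problem

$$(2)\qquad v^*=\sup\{\ell_1(w):w\in F\},\qquad F=\{w\in K:\ \|C_iw\|\le\ell(w)^{P_i},\ i=1,\dots,k\}.$$

Here $K=\{w\in\mathbb R^n:Bw\ge0\}$, the matrix $B$ has $m$ rows, and the $C_i$ are $n\times n$ matrices. The components of $\ell=(\ell_1,\dots,\ell_N)$ are linear forms, nonnegative on $K$. The vectors $P_i\in\mathbb R^N_+$ satisfy $|P_i|<1$, and their entries are multiples of $1/q$ for an integer $q\ge2$. Hence $|P_i|\le1-1/q$.

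**Lemma 2.1** The feasible set of Problem (2) has these properties:

i) $F$ is convex and contains the origin;

ii) if $w\in K$, $\theta\ge1$ and $\|C_iw\|\le\theta\,\ell(w)^{P_i}$ for all $i$, then $\theta^{-q}w\in F$.

*Proof* i) The function $y^P$ is concave and nonnegative on $\mathbb R^N_+$ when $|P|\le1$.

ii) With $\lambda=\theta^{-q}\le1$ we have $\|C_i\lambda w\|\le\lambda^{1-1/q}\ell(w)^{P_i}\le\ell(\lambda w)^{P_i}$. ♦

**Definition 2.1** A point $w$ is *positive* if $\ell_j(w)>0$ for all $j$. Problem (2) is *regular* if:

(R1) no $\ell_j$ vanishes identically on $K$;

(R2) whenever $u\in K$ and $C_iu=0$ for all $i$, we have $\ell(u)=0$.

**Lemma 2.2** With $O(N^2)$ linear programs and polynomially many further operations we can reach one of the following outcomes:

i) the origin is recognized as optimal;

ii) $v^*=+\infty$ is recognized, and a feasible point with value above any prescribed number can be computed;

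iii) we obtain a regular problem of polynomial size with the same supremum, and each of its positive feasible points can be converted into a point of $F$ with the same value.

*Proof* Each of (R1) and (R2) is tested by $N$ linear programs, which look for a point with $\ell_j=1$ in the relevant cone.

Suppose that $\ell_j$ vanishes on $K$. If $j=1$, outcome i) holds. Otherwise every constraint with $P_{ij}>0$ is equivalent to $C_iw=0$. Move these equations into the description of $K$ and delete $\ell_j$. This leaves $F$ unchanged, and after at most $N$ such steps (R1) holds.

Now add up points of $K$ at which the individual forms are positive, and scale the sum by Lemma 2.1 ii). This gives a positive point $w^0\in F$. By convexity, positive points are therefore dense in the feasible set of any problem satisfying (R1).

Suppose that (R2) fails at $u$, and let $J=\{j:\ell_j(u)>0\}$. If $1\in J$, the points $w^0+\lambda u$, $\lambda\ge0$, are positive and feasible, and their values tend to $+\infty$.

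If $1\notin J$, delete the forms indexed by $J$ and all constraints in which one of them has a positive exponent. The new problem is a relaxation and satisfies (R1). Let $w$ be a positive feasible point of it, and let $\lambda\ge1$. Passing to $w+\lambda u$ changes neither the objective, nor any $C_iw$, nor the retained right-hand sides. For a deleted constraint,

$$\ell(w+\lambda u)^{P_i}\ \ge\ \lambda^{1/q}\prod_{j\in J}\ell_j(u)^{P_{ij}}\prod_{j\notin J}\ell_j(w)^{P_{ij}},$$

and both products are positive. So we can compute a $\lambda$ for which $w+\lambda u$ is a positive feasible point of the problem before the deletion. By density the two suprema agree.

After at most $N$ deletions we find either unboundedness or a regular problem. Points are converted by undoing the deletions in reverse order. ♦

In a regular problem $k\ge1$. For $y>0$ define $T(y)\in\mathbb R^N$ by the linear programs

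$$(2.1)\qquad T_j(y)=\max\{\ell_j(w):\ w\in K,\ \|C_iw\|_\infty\le y^{P_i}\ \ \forall i\}.$$

These values are positive by (R1) and finite by (R2). For $y,z>0$ put

$$\Delta(y,z)=\max_j\max\{y_j/z_j,\ z_j/y_j\},\qquad \rho(y,z)=\log\Delta(y,z).$$

Thus $\rho$ is Thompson's metric [15], which is complete on the open orthant.

**Theorem 2.2** If Problem (2) is regular, then:

i) $\rho(T(y),T(z))\le(1-1/q)\rho(y,z)$, so that $T$ has a unique fixed point $\bar y>0$, and
$$\rho(y,\bar y)\le q\,\rho(y,T(y))\le 2q\,\rho(y,\bar y);$$

ii) if $y>0$, $\theta\ge1$ and $y\le\theta T(y)$, then $y\le\theta^q\bar y$;

iii) $\ell(w)\le\bar y$ for all $w\in F$, and some $w^c\in F$ satisfies $\ell(w^c)\ge(nN)^{-q-1}\bar y$.

*Proof* i) The map $T$ is nondecreasing. Since $K$ is a cone, $T(\lambda y)\le\lambda^{1-1/q}T(y)$ for $\lambda\ge1$. These two facts give the contraction inequality. The rest follows from Banach's theorem and the triangle inequality.

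ii) Let $\lambda\ge1$ be the least number with $y\le\lambda\bar y$. Then $y\le\theta T(\lambda\bar y)\le\theta\lambda^{1-1/q}\bar y$. Hence $\lambda\le\theta\lambda^{1-1/q}$, that is, $\lambda\le\theta^q$.

iii) Let $\bar w$ be the average of optimal solutions of the $N$ programs (2.1) at $\bar y$. Then $\ell(\bar w)\ge\bar y/N$ and

$$\|C_i\bar w\|\le n\,\bar y^{P_i}\le nN\,\ell(\bar w)^{P_i}.$$

By Lemma 2.1 we can take $w^c=(nN)^{-q}\bar w$.

A positive point $w\in F$ is feasible in (2.1) for $y=\ell(w)$. So $\ell(w)\le T(\ell(w))$, and ii) gives $\ell(w)\le\bar y$. This extends to all of $F$ by density. ♦

**Remark 2.1** Iterating $T$ from $y$ brings us near $\bar y$ in about $q\log\log\Delta(y,\bar y)$ steps. This number depends on the coefficients, and it is exponential in the length of $q$. The next section supplies one tool against each defect.

## 3. Some approximation and counting results

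A set has *size* at most $s$ if it is a projection of a polyhedron described by at most $s$ variables and inequalities.

**Theorem 3.1** [3] For $0<\delta\le1$ there is a polyhedral cone $L_\delta\subset\mathbb R^n\times\mathbb R$ of size $O(n\log(2/\delta))$ such that

$$\{(z,c):\|z\|\le c\}\ \subset\ L_\delta\ \subset\ \{(z,c):\|z\|\le(1+\delta)c\}.$$

The description in [3] is explicit. Its coefficients are trigonometric functions of the angles $\pi/2^j$, so they can be computed with square roots.

In the next theorem the size does not depend on $R$. The construction combines the arithmetic-harmonic mean iteration with a rescaling that halves the logarithmic range at each step. Related folding constructions appear in [3] for angles and in [1] for tropical polyhedra.

**Theorem 3.2** Let $P\in\mathbb R^N_+$ with $|P|\le1$, and let $R\ge3$, $0<\sigma<1$ and $Y=[1/R,R]^N$. There is a polyhedron $\Gamma(P,R,\sigma)$ of size $O(N\log^3(2N/\sigma))$ such that

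$$\{(y,c):y\in Y,\ 0\le c\le y^P\}\ \subset\ \Gamma(P,R,\sigma)\ \subset\ \{(y,c):y\in Y,\ 0\le c\le R^\sigma y^P\}.$$

It can be constructed with a number of operations polynomial in $N$ and $\log(1/\sigma)$.

*Proof* Choose a positive integer $\nu=O(\log(2N/\sigma))$ such that $\delta=2^{-\nu}$ satisfies

$$\left[2N+(N+1)(\nu+1)^2\right]\delta\le\sigma .$$

*a) The harmonic mean.* Let $\mathcal M$ be the set of triples $(a,b,c)$ with

$$0\le c\le2a,\qquad c\le2b,\qquad \big((c,\,a-b),\ a+b-c\big)\in L_{\delta^2/3}.$$

It has size $O(\nu)$. The identity

$$c^2+(a-b)^2-(a+b-c)^2=2c(a+b)-4ab$$

shows that $(a,b,2ab/(a+b))\in\mathcal M$ for $a,b>0$. We claim that every point of $\mathcal M$ satisfies

$$(3.1)\qquad c(a+b)\le2(1+\delta)ab.$$

By symmetry of the estimates, let $a\le b$. If $a\le\delta b$, the claim follows from $c\le2a$. If $a>\delta b$, we use the identity together with $0\le a+b-c\le2b$ and $(1+\delta^2/3)^2\le1+\delta^2$. This gives

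$$2c(a+b)-4ab\le4\delta^2b^2\le4\delta ab,$$

which is (3.1).

*b) The geometric mean.* Put $\theta_t=R^{2^{-t-1}}$, $a_0=a$ and $b_0=b$. Impose, for $t=0,\dots,\nu-1$,

$$(a_t,\ b_t,\ a_{t+1}/\theta_t)\in\mathcal M,\qquad b_{t+1}=\frac{a_t+b_t}{2\theta_t},$$

and finally $0\le c\le R^\delta a_\nu$ and $c\le R^\delta b_\nu$. This system has size $O(\nu^2)$.

By (3.1), $a_{t+1}b_{t+1}\le(1+\delta)a_tb_t$. Since $1+\delta\le R^\delta$, every solution satisfies

$$(3.2)\qquad c\le R^{(\nu+1)\delta}\sqrt{ab}.$$

Conversely, let $a,b\in[1/R,R]$ and choose $a_{t+1}=2\theta_ta_tb_t/(a_t+b_t)$ at every step. Then $a_tb_t=ab$ for all $t$, and

$$\log\frac{b_{t+1}}{a_{t+1}}=\log\frac{(a_t+b_t)^2}{4a_tb_t}-2^{-t}\log R .$$

The first term on the right lies between $0$ and $|\log(a_t/b_t)|$. By induction, $|\log(a_t/b_t)|\le2^{1-t}\log R$. Hence $\min\{a_\nu,b_\nu\}\ge R^{-\delta}\sqrt{ab}$, and $c=\sqrt{ab}$ is feasible.

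*c) The monomial.* Round every $P_j$ down to a multiple $\tilde P_j$ of $\delta$. On $Y$ the monomials $y^P$ and $y^{\tilde P}$ differ by a factor of at most $R^{N\delta}$.

For every nonzero binary digit $2^{-t}$ of $\tilde P_j$, form an item with weight $2^{-t}$ and value $y_j$. Treat $1-|\tilde P|$ in the same way, with value $1$. There are at most $(N+1)(\nu+1)$ items, and their weights add up to $1$.

As long as two or more items remain, the smallest weight occurs at least twice. Replace two items of that weight, with values $a,b$, by one item of twice the weight, whose value $c$ is tied to $a,b$ by system b). Let $\zeta$ be the value of the last item. Define $\Gamma$ by all these systems together with $y\in Y$ and $0\le c\le R^{N\delta}\zeta$.

If exact geometric means are taken, all values stay in $[1/R,R]$ and $\zeta=y^{\tilde P}$. This proves the first inclusion.

For the second, consider the product of all current values, each raised to its weight. It starts at $y^{\tilde P}$ and ends at $\zeta$. By (3.2), each replacement multiplies it by at most $R^{(\nu+1)\delta}$. The choice of $\delta$ then gives $c\le R^\sigma y^P$. ♦

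**Definition 3.1** Fix $\alpha\in\mathbb R^s$ and an integer $D\ge2$. A number $\lambda>0$ is *$D$-simple* if $\lambda^e=\varphi(\alpha)/\psi(\alpha)$, where $e$ is an integer with $1\le e\le D$ and $\psi(\alpha)\ne0$. Here $\varphi$ and $\psi$ are integer polynomials of degree at most $D$ and norm at most $2^D$. The norm of a polynomial is the sum of the absolute values of its coefficients.

The following bound is a multiplicative analogue of the lemma on geometrically decreasing subset sums used in fractional combinatorial optimization [11]. That rapidly growing numbers satisfy no small polynomial relation is a classical device of algebraic complexity [4,13].

**Theorem 3.3** For every $\alpha\in\mathbb R^s$, a sequence of $D$-simple numbers with $\lambda_1\ge2$ and $\lambda_{t+1}\ge\lambda_t^2$ has $O(s^2\log(sD))$ terms. The implied constant is absolute.

*Proof* Put $M=s+2$, $E=4(MD)^{s+1}$ and $\nu=\lceil\log_2(DE)\rceil$. Suppose that there are more than $(M-1)\nu$ terms. Select $M$ of them, $\nu$ places apart, and raise each to its exponent $e$. We obtain numbers $r_i=\varphi_i(\alpha)/\psi_i(\alpha)$ with

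$$r_1\ge2,\qquad r_{i+1}\ge r_i^E .$$

List the vectors $\beta\in\{0,\dots,E-1\}^M$ by increasing value of $\sum_i\beta_iE^{i-1}$. The ratio of two consecutive monomials $r^\beta$ equals $r_i/\prod_{l<i}r_l^{E-1}$ for some $i$. This ratio is at least $r_1\ge2$, because $r_l^{E-1}\le r_{l+1}/r_l$. So each monomial exceeds the sum of all its predecessors, and distinct sets of vectors $\beta$ give distinct sums $\sum r^\beta$.

Now consider the $E^M$ polynomials $\prod_i\varphi_i^{\beta_i}\psi_i^{E-1-\beta_i}$. With $H=MED$, each has degree less than $H$ and norm at most $2^H$. Moreover $E^M\le2^H$. A sum over a subset is therefore described by $H^s$ integer coefficients of absolute value at most $2^{2H}$. So there are at most $2^{3H^{s+1}}$ different sums.

Since $3H^{s+1}<E^M$, two distinct subsets have the same sum. Evaluating at $\alpha$ and dividing by $\prod_i\psi_i(\alpha)^{E-1}$ gives two equal sums of monomials $r^\beta$, a contradiction. ♦

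## 4. A strongly polynomial algorithm for problems (1) and (2)

Let Problem (2) be regular. Set

$$\sigma=\frac1{32q^3},\qquad R_0=(3k)^{16q^2},$$

and start from $y=(1,\dots,1)$. Integer powers are always computed by repeated squaring.

**Step 1.** Compute $T(y)$ and $R=\Delta(y,T(y))^q$. If $R\le R_0$, go to Step 4.

**Step 2.** Consider the following linear system in $z\in\mathbb R^N$, $c\in\mathbb R^k$ and $w^1,\dots,w^N\in K$:

$$(4.1)\qquad \big(z/y,\ c_i/y^{P_i}\big)\in\Gamma(P_i,R,\sigma),\qquad \|C_iw^j\|_\infty\le c_i,\qquad z_j\le\ell_j(w^j)\qquad\forall i,j.$$

For each $j$, let $y'_j$ be the maximum of $z_j$ subject to (4.1).

**Step 3.** Write $\ell_j(w)=l_j^Tw$. For each $j$, find a basic optimal solution of the dual of (2.1) at $y'$:

$$(4.2)\qquad \min\Big\{\sum_i (y')^{P_i}\,\mathbf 1^T(\mu_i^++\mu_i^-):\ \sum_iC_i^T(\mu_i^+-\mu_i^-)-B^T\eta=l_j,\ \ \mu_i^\pm,\eta\ge0\Big\}.$$

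Any optimal solution can be made basic by the usual elimination of dependent columns. Let $i(j)$ index a largest term of the objective. Let $\gamma_j=\mathbf 1^T(\mu^+_{i(j)}+\mu^-_{i(j)})$, which is positive because $T_j(y')>0$. Compute the positive solution $y''$ of

$$(4.3)\qquad y''_j=\gamma_j\,(y'')^{P_{i(j)}},\qquad j=1,\dots,N.$$

Replace $y$ by $y''$ and return to Step 1.

**Step 4.** Put $\delta=\varepsilon/(4q)$ and $R_1=(2/\varepsilon)(nN)^{q+1}R_0$. Let $\sigma_1$ be the largest of the numbers $1/2,1/4,\dots$ with $R_1^{\sigma_1}\le1+\delta$. Maximize $\ell_1(w)$ subject to

$$(4.4)\qquad w\in K,\qquad \big(\ell(w)/y,\ c_i/y^{P_i}\big)\in\Gamma(P_i,R_1,\sigma_1),\qquad (C_iw,c_i)\in L_\delta\qquad\forall i.$$

If $\hat w$ is optimal, return $(1+\delta)^{-2q}\hat w$.

System (4.3) is solved explicitly. Let $\Pi$ be the matrix with rows $P_{i(j)}$, so that $\log y''=(I-\Pi)^{-1}\log\gamma$. The integer matrix $q(I-\Pi)$ is strictly diagonally dominant, and its rows have $1$-norm at most $2q$. By Cramer's rule,

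$$(4.5)\qquad (y''_j)^{e}=\prod_l\gamma_l^{\,e_{jl}},\qquad\text{with integers } 1\le e\le(2q)^N,\quad |e_{jl}|\le(2q)^N.$$

So $y''$ is obtained with $N$ root extractions, and no logarithm has to be computed.

In logarithmic coordinates, Step 3 resembles the evaluation of a strategy in a discounted game. See [17] for strategy iteration in Markov decision problems, and [2] for the relation between convex constraints and stochastic games. Here the number of possible choices may be exponential, and Theorem 3.3 will bound the number visited.

**Lemma 4.1** Whenever Steps 2 and 3 are executed, they are well defined, and

$$\rho(y,\bar y)>8q\log(3k),\qquad \rho(y'',\bar y)\le\tfrac14\rho(y,\bar y).$$

*Proof* By Theorem 2.2 i),

$$\rho(y,\bar y)\le\log R\le2q\,\rho(y,\bar y).$$

Together with $R>R_0$, this gives the first inequality. It also shows that $\bar y/y\in[1/R,R]^N$. Hence $z=\bar y$ is feasible in (4.1), with $c_i=\bar y^{P_i}$ and with $w^j$ optimal in (2.1).

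Conversely, any solution of (4.1) has $z>0$ and $c_i\le R^\sigma z^{P_i}$. So $R^{-\sigma}w^j$ is feasible in the program defining $T_j(z)$, and $z\le R^\sigma T(z)$. By Theorem 2.2 ii), $z\le R^{q\sigma}\bar y$. Therefore $\bar y\le y'\le R^{q\sigma}\bar y$, and

$$\rho(y',\bar y)\le2q^2\sigma\,\rho(y,\bar y).$$

Define $U_j(z)=\gamma_jz^{P_{i(j)}}$. The map $U$ is a contraction with factor $1-1/q$, and its fixed point is $y''$. By duality and the choice of $i(j)$, we have $T(y')/k\le U(y')\le T(y')$. Thus

$$\rho(U(\bar y),\bar y)\le\rho(U(\bar y),U(y'))+\log k+\rho(T(y'),T(\bar y))\le2\rho(y',\bar y)+\log k.$$

It follows that

$$\rho(y'',\bar y)\le q\,\rho(U(\bar y),\bar y)\le4q^3\sigma\,\rho(y,\bar y)+q\log k .$$

Each of the last two terms is at most $\rho(y,\bar y)/8$. ♦

**Lemma 4.2** Let $s=n(m+kn+N)$. Step 4 is reached after $O\big(s^2(N\log q+\log s)\big)$ iterations.

*Proof* Let $\alpha\in\mathbb R^s$ list the entries of $B$, of the $C_i$ and of the $l_j$. The constraints of (4.2) do not involve $y'$. By Cramer's rule, every $\gamma_j$, in every iteration, is therefore a quotient of integer polynomials in $\alpha$ of degree at most $n$ and norm at most $n\cdot n!\le2^{n^2}$.

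Let $y^1,\dots,y^L$ be successive vectors produced by Step 3. The number $\Delta(y^t,y^{t+1})$ is a quotient of two numbers of the form (4.5). Raise it to the product of the two root orders. The result is a product of $2N$ numbers $\gamma_l$, with integer exponents of absolute value at most $(2q)^{2N}$. So $\Delta(y^t,y^{t+1})$ is $D$-simple for

$$D=2Nn^2(2q)^{2N}.$$

This value of $D$ does not depend on $t$.

For $t<L$ put $\rho_t=\rho(y^t,\bar y)$. By Lemma 4.1,

$$\log2\le\tfrac34\rho_t\le\rho(y^t,y^{t+1})\le\tfrac54\rho_t .$$

Consequently, for $t<L-1$,

$$\rho(y^{t+1},y^{t+2})\le\tfrac5{16}\rho_t\le\tfrac12\rho(y^t,y^{t+1}).$$

Read backwards, the numbers $\Delta(y^t,y^{t+1})$ form a sequence to which Theorem 3.3 applies. Hence $L=O(s^2\log(sD))$. ♦

**Theorem 4.1** There is an algorithm that decides whether the supremum $v^*$ of Problem (2) is finite. If it is, the algorithm returns $w\in F$ with $\ell_1(w)\ge(1-\varepsilon)v^*$. Otherwise it returns $w\in F$ with $\ell_1(w)$ above any prescribed number.

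The number of linear programs solved, their dimensions, and the number of other operations are polynomial in $n,m,k,N,\log q$ and $\log(1/\varepsilon)$. With Theorem 2.1, the algorithm is therefore strongly polynomial.

*Proof* By Lemma 2.2 it is enough to find a positive point of the required quality in a regular problem. In that case $v^*$ is finite by Theorem 2.2 iii).

On entering Step 4 we have $\Delta(y,\bar y)\le R_0$. Given $w\in F$, put $w'=(1-\varepsilon/2)w+(\varepsilon/2)w^c\in F$. By Theorem 2.2 iii),

$$y/R_1\le\ell(w')\le R_1y .$$

Hence $w'$ is feasible in (4.4), with $c_i=\ell(w')^{P_i}$. The program (4.4) is also bounded, because it forces $\ell_1(w)\le R_1y_1$. So $\hat w$ exists, is positive, and satisfies $\ell_1(\hat w)\ge(1-\varepsilon/2)v^*$.

The constraints (4.4) give $\|C_i\hat w\|\le(1+\delta)^2\ell(\hat w)^{P_i}$. By Lemma 2.1 the returned point belongs to $F$. Its value is at least $(1-\varepsilon)v^*$, since

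$$(1+\delta)^{-2q}\ge1-2q\delta=1-\varepsilon/2 .$$

It remains to count operations. Lemma 4.2 bounds the number of iterations, and each iteration solves $3N$ linear programs. These have polynomial size by Theorem 3.2, as $\log(1/\sigma)=O(\log q)$. Finally,

$$1/\sigma_1\le2\log R_1/\log(1+\delta),$$

so $\log(1/\sigma_1)=O(\log(qknN/\varepsilon))$. Hence (4.4) has polynomial size as well. ♦

In the next two proofs, positive semidefinite forms are written as $\|Cw\|^2$ by Cholesky factorization.

*Proof of Theorem 1.1* We homogenize in the manner of Charnes and Cooper [6]. Take

$$K=\{(u,t):Au\ge tb,\ t\ge0\},\qquad \ell_1=t,\qquad \ell_{j+1}=d_j^Tu+d_{j0}t .$$

These forms are nonnegative on $K$. For $t=0$ this holds because $u$ is then a recession direction of $X$. Since $h_i\ge0$ on $\mathbb R^n$, we can write $h_i(x)=\|C_i(x,1)\|^2$.

Let $q$ be twice the least common denominator of the $p_{ij}$. Put $P_{i,j+1}=-p_{ij}/2$, and choose $P_{i1}\ge0$ so that $|P_i|=1-1/q$. This is possible because $\sum_jp_{ij}>-2$. For $t>0$ and $x\in X$,

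$$t\,(x,1)\in F\iff f(x)\le t^{-2/q}.$$

Hence $v^*>0$ and $f^*=(v^*)^{-2/q}$, and $f^*=0$ exactly when $v^*=+\infty$.

Apply Theorem 4.1 with accuracy $\varepsilon/2$, asking for $t\ge\tau^{-q/2}$ in the unbounded case, and return $x=u/t$. In the bounded case,

$$f(x)\le(1-\varepsilon/2)^{-2/q}f^*\le(1+\varepsilon)f^*. \qquad ♦$$

*Proof of Theorem 1.2* Write $x^TQ_ix=\|C_ix\|^2$. In each case below, $K$ is the cone on which the objective and the linear forms on the right-hand sides are nonnegative. The constraint $|t|\le1$ has the form required in (2), with exponent vector $0$.

i) Maximize $t$ subject to

$$|t|\le1,\qquad \|C_iu\|\le(c_it+a_i^Tu)^{1/2}\quad\forall i.$$

If $S\ne\emptyset$, the supremum is $1$. So a returned value $t<1-\varepsilon$ proves that $S=\emptyset$. Otherwise $x=u/t$ satisfies $t\,x^TQ_ix\le c_i+a_i^Tx$, as required.

ii) Translate $x^0$ to the origin, so that all $c_i\ge0$. The vectors $u$ that satisfy the constraints in i) for some $t$ are then exactly the points of $S$. Write $h(u)=h(0)+a^Tu+\|Cu\|^2$, add the constraint

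$$\|Cu\|\le(-a^Tu-z)^{1/2},$$

and maximize $z\ge0$. The supremum is $h(0)-h^*$, and every feasible point has $h(u)\le h(0)-z$.

iii) Translate in the same way, and let $\Omega$ be the least integer greater than $\sum_i\omega_i$. Maximize $z_0$ over $z_0,\dots,z_k\ge0$ subject to

$$|t|\le1,\qquad \|C_iu\|\le(c_it+a_i^Tu-z_i)^{1/2}\quad\forall i,\qquad |z_0|\le\prod_{i=1}^kz_i^{\omega_i/\Omega}.$$

The supremum is $(\sup_SG)^{1/\Omega}$. Every feasible point has $u\in S$ and $G(u)\ge z_0^\Omega$. So accuracy $\varepsilon/\Omega$ is sufficient. ♦

Three examples mark the limits of these results. The first concerns root extraction, the second exponents outside $[-2,0]$, and the third the boundary value $-2$.

**Example n. 1**

For $k\ge2$ and $\beta>1$, maximize $x_1$ subject to

$$x_1^2\le\beta x_2,\qquad x_i^2\le x_{i+1}\ \ (1<i<k),\qquad x_k^2\le x_1 .$$

The origin is feasible, and the maximum is $\beta^{2^{k-1}/(2^k-1)}$. Here $T(y)=(\sqrt{\beta y_2},\sqrt{y_3},\dots,\sqrt{y_1})$. Plain iteration of $T$ from $(1,\dots,1)$ needs on the order of $\log\log\beta$ steps to come within a constant factor of $\bar y$. One execution of Step 3 finds $\bar y$ exactly.

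No fixed finite set of root orders suffices for this family, even for $\varepsilon=1/2$. The argument is in the spirit of Hochbaum's lower bound [8]. Take an odd prime $\pi$ that divides none of the permitted orders, and let $k=\pi-1$, so that $\pi$ divides $2^k-1$.

Suppose that an algorithm uses a number of operations bounded independently of $\beta$. By induction on the operations, for all large $\beta$ it follows one branch, and every computed number is a convergent Laurent series in $\beta^{-1/e}$, where $e$ is a product of permitted orders. A nonzero output is therefore asymptotic to $c\beta^{j/e}$ with $j$ an integer. Since $\pi$ does not divide $e$, we have $j/e\ne2^{k-1}/(2^k-1)$. So the output cannot stay within a constant factor of the maximum.

**Example n. 2**

Fix a rational $p\notin[-2,0]$, let $e$ be the denominator of $p/2$, and put $\xi(t)=1+(2^e-1)t$. The function $\xi^{-p/2}$ is strictly convex on $[0,1]$, and its chord $\chi$ has rational coefficients. Hence $\phi=\chi^2\xi^p$ equals $1$ at the endpoints and exceeds $1$ between them. Let $c_p>1$ be the minimum of $\phi$ on $[1/4,3/4]$.

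Given an instance of positive one-in-three satisfiability, which is NP-complete [12], minimize $\max_i\phi(x_i)$ subject to $0\le x\le1$ and $x_a+x_b+x_c=1$ for every clause $\{a,b,c\}$. If the instance is satisfiable, the minimum is $1$. Any feasible point with value below $c_p$ has no coordinate in $[1/4,3/4]$, and so rounds to a satisfying assignment.

Thus, for such an exponent, approximating Problem (1) within any factor smaller than $c_p$ is NP-hard.

**Example n. 3**

Allow $\sum_jp_{ij}=-2$ in Problem (1), and suppose that all affine factors lie in $[1/R,R]$ on $X$, with $R\ge3$. Theorem 3.2 still applies, because it allows $|P|=1$. For a given $\theta>0$, replace the constraints

$$\sqrt{h_i(x)/\theta}\ \le\ \prod_j(d_j^Tx+d_{j0})^{-p_{ij}/2}$$

by their approximations from Theorems 3.1 and 3.2. A single linear program then either shows that $f>\theta$ on $X$, or yields $x\in X$ with $f(x)\le(1+\varepsilon)\theta$. Its size is polynomial in the dimensions, in $\log(1/\varepsilon)$ and in $\log\log R$.

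In this case $T$ need not be a contraction, and we do not know whether the dependence on $R$ can be removed.
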